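# Rejected Unit Steps of BFGS under Self-Concordance: Lower Bounds and a Sharp Line Search Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number $N$ of iterations at which BFGS rejects the unit step. For strongly self-concordant functions on $\mathbb R^d$, Jin and Mokhtari bound $N$ by a quantity that grows like $d\kappa$ when the initial matrix overestimates the Hessian by a factor $\kappa$. We determine how far this dependence can be reduced. We consider weak Wolfe line searches that start from the unit step, expand along a fixed sequence, and use only the pass/fail outcomes of the two Wolfe tests. Each such search has an explicit threshold $\beta_*$ for the curvature parameter $\beta$. If $\beta<\beta_*$, then for all $d\ge2$ and all large $\kappa$ there are quadratics with $N=\Omega(d\log\kappa)$, and this order is tight. If $\beta>\beta_*$, then $N=O(d+d^2M^2C_0)$ for every positive definite initial matrix and every nondegenerate self-concordant function with parameter $M$ and initial gap $C_0$. Step doubling has $\beta_*=3/4$. The log-bisection search used by Jin and Mokhtari has $\beta_*=1$, so the lower bound applies to it for all Wolfe parameters. The case $\beta=\beta_*$ is left open.

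## 1 Introduction

We study the BFGS method for the problem
$$\min_x f(x),\tag{1}$$
where $f$ is a convex function of $d$ variables with positive definite Hessian. BFGS builds a Hessian approximation $B_t$ from gradient differences and searches along the resulting direction. The search first tries the unit step. If that step is accepted, the iteration costs one function value and one gradient. We ask how often it can be rejected, and how the answer depends on the initial matrix $B_0$. We first review what is known.

**Classic asymptotic results.** For smooth strongly convex functions, BFGS with a Wolfe line search converges superlinearly and eventually accepts every unit step [DM74, Pow76, BN89]. These results do not give an explicit count of the rejections. Powell [Pow86] studied unit steps on two-dimensional quadratics. He found that correcting a large eigenvalue of $B_0$ can take a number of iterations logarithmic in its size.

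**Non-asymptotic results.** Explicit local rates for unit steps appear in [RN21, JM23]. Rodomanov [Rod24] obtained global rates and pointed out that the time of the switch to unit steps is hard to bound. Jin, Jiang and Mokhtari [JJM24] bounded the number of rejections instead, and introduced the log-bisection search. Jin and Mokhtari [JM25] extended that analysis to strongly self-concordant functions. Their Lemmas 4.1 and 4.2 bound the number of rejections in terms of the initial gap and the potential
$$\Psi(\tilde B)=\operatorname{Tr}\tilde B-d-\log\det\tilde B,$$
evaluated at weighted versions of $B_0$. Later work treats smooth functions without strong convexity [DJYZ26] and limits the order of convergence under exact line search [LLW26, XH26].

The count in [JM25] is affine invariant when $B_0$ is transformed together with $f$. If one keeps $B_0=I$ and changes coordinates, it can become arbitrarily large, since $\Psi(\kappa I)\approx d\kappa$. Yet in the experiments of [JM25], almost every step has unit size after about $d$ iterations. This raises the question of whether $B_0$ can be removed from the bound. To our knowledge, the question has not been answered, even for quadratics.

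**Contributions.** The answer depends on the line search through one number, the threshold $\beta_*$ defined in (6).

- For $\beta<\beta_*$, we construct open sets of quadratic instances with $\Omega(d\log\kappa)$ rejections, for $d\ge2$ and large $\kappa$. This covers log-bisection with any Wolfe parameters. We also prove a matching upper bound. Thus, for the algorithm of [JM25], the dependence $d\kappa$ can be improved to $d\log\kappa$ and no further.
- For $\beta>\beta_*$, we prove that there are $O(d+d^2M^2C_0)$ rejections for every $B_0\succ0$. Standard self-concordance suffices. This covers step doubling with the usual value $\beta=0.9$. The bound has the optimal order in $d$ for quadratics, and in $M^2C_0$ for fixed $d$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|h\|_x=(h^\top\nabla^2f(x)h)^{1/2}$, and $\log_+a=\max\{\log a,0\}$. Two positive definite matrices $A,A'$ are *$\delta$-close* if $e^{-\delta}A\preceq A'\preceq e^{\delta}A$. The positive constants $c,C$, and those hidden in $O,\Omega,\Theta$, depend only on the line search and its parameters.

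## 2 Background and Preliminaries

Let $g_t=\nabla f(x_t)$ and $H_t=B_t^{-1}$. BFGS sets $d_t=-H_tg_t$ and $x_{t+1}=x_t+\eta_td_t$. With $s_t=x_{t+1}-x_t$ and $y_t=g_{t+1}-g_t$, it then updates
$$H_{t+1}=\Big(I-\frac{s_ty_t^\top}{s_t^\top y_t}\Big)H_t\Big(I-\frac{y_ts_t^\top}{s_t^\top y_t}\Big)+\frac{s_ts_t^\top}{s_t^\top y_t}.\tag{2}$$
The run stops if $g_t=0$. The step size satisfies the Armijo and curvature conditions
$$f(x_t+\eta_td_t)\le f(x_t)+\alpha\eta_tg_t^\top d_t,\tag{3}$$
$$\nabla f(x_t+\eta_td_t)^\top d_t\ge\beta g_t^\top d_t,\tag{4}$$
where $0<\alpha<1/2$ and $\alpha<\beta<1$. We always take $\eta_t=1$ when this value satisfies both conditions. Iteration $t$ is a *rejection* if $\eta_t\ne1$, and $N$ is the number of rejections in the whole run.

**Affine invariance.** Replacing $(f,x_0,B_0)$ by $(f(A\,\cdot),A^{-1}x_0,A^\top B_0A)$, with $A$ nonsingular, maps each $x_t$ to $A^{-1}x_t$ [JM25, Proposition 2.1]. The outcomes of (3) and (4) are unchanged.

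### 2.1 Assumptions

**Assumption 2.1.** The function $f$ is bounded below and twice continuously differentiable on an open convex domain, with $\nabla^2f\succ0$. There is $M\ge0$ with the following property. If $x$ is in the domain and $M\|h\|_x\le1$, then $x+h$ is in the domain and $\nabla^2f(x+h)$ is $2M\|h\|_x$-close to $\nabla^2f(x)$.

The last property holds for closed self-concordant functions with $|D^3f(x)[h,h,h]|\le M\|h\|_x^3$ [Nes18, Theorems 5.1.5 and 5.1.7]. It also follows directly from the strong self-concordance assumed in [JM25]. Quadratics have $M=0$. We set $f=+\infty$ outside the domain and write
$$C_0=f(x_0)-\inf f,\qquad\Delta=M^2C_0.$$

**Assumption 2.2.** The line search has a fixed sequence $1=\tau_0<\tau_1<\cdots$ with $\tau_j\to\infty$. It tries these values in order for as long as they pass (3) and fail (4). After a trial fails (3), it chooses further trials by a fixed rule that uses only the pass/fail record of the current search. It terminates and returns the first trial that passes both tests.

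Doubling followed by bisection [LO13] has $\tau_j=2^j$. Log-bisection [JM25, Algorithm 1] has $\tau_j=2^{2^j-1}$, that is, $1,2,8,128,\dots$

### 2.2 Definitions

For $\tau\ge1$, let $R(\tau)$ be the solution of $R-\sqrt R=\tau$:
$$R(\tau)=\tau+\tfrac12+\sqrt{\tau+\tfrac14}.\tag{5}$$
The *threshold* of the search is
$$\beta_*=1-\inf_{j\ge1}\frac{\tau_{j-1}}{R(\tau_j)}.\tag{6}$$

We weight iteration $t$ by the average Hessian $J_t=\int_0^1\nabla^2f(x_t+as_t)\,da$, which satisfies $y_t=J_ts_t$. Define
$$\hat H_t=J_t^{1/2}H_tJ_t^{1/2},\qquad u_t=\frac{J_t^{1/2}s_t}{\|J_t^{1/2}s_t\|},\qquad P_t=I-u_tu_t^\top,$$
$$\mu_t=u_t^\top\hat H_tu_t,\qquad v_t=P_t\hat H_tu_t,\qquad E_t=\|(\hat H_t-I)u_t\|.$$
Thus $E_t^2=(\mu_t-1)^2+\|v_t\|^2$ measures the error of the inverse approximation along the step. Finally, let
$$\rho_t=\frac{s_t^\top B_ts_t}{s_t^\top y_t},\qquad z_t=1-\frac1{\rho_t},\qquad r_t=\frac{g_{t+1}^\top s_t}{g_t^\top s_t}=1-\frac{\eta_t}{\rho_t}.$$
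Condition (4) says that $r_t\le\beta$. Since $\rho_t=u_t^\top\hat H_t^{-1}u_t$, the Cauchy–Schwarz inequality gives $\rho_t\mu_t\ge1$.

On a quadratic, $\rho_t$ is the exact minimizing step size. A trial $\tau$ then passes (4) and (3), respectively, if and only if
$$(1-\beta)\rho_t\le\tau\qquad\text{and}\qquad\tau\le2(1-\alpha)\rho_t.\tag{7}$$

## 3 Lower Bounds on the Number of Rejections

Our starting point is an exact relation between consecutive iterations. The proofs of the lemmas and theorems are in the appendix.

**Lemma 3.1.** *For any $\eta_t>0$,*
$$J_t^{1/2}H_{t+1}J_t^{1/2}=P_t\hat H_tP_t+u_tu_t^\top,\qquad J_t^{1/2}d_{t+1}=\frac{\|J_t^{1/2}s_t\|}{1-r_t}\,(r_tu_t-v_t).\tag{8}$$
*If $g_{t+1}\ne0$, then*
$$\rho_t^+:=\frac{d_{t+1}^\top B_{t+1}d_{t+1}}{d_{t+1}^\top J_td_{t+1}}=\frac{r_t^2+\mu_t-1/\rho_t}{r_t^2+\|v_t\|^2}.\tag{9}$$

On a quadratic, $\rho_t^+=\rho_{t+1}$. Setting $E_t=0$ in (9) leaves the scalar map
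$$F_\eta(\rho)=1+\frac{1-1/\rho}{(1-\eta/\rho)^2}=1+\frac{\rho(\rho-1)}{(\rho-\eta)^2}.\tag{10}$$
For $\eta\ge1$, this map is decreasing on $(\eta,\infty)$, and its fixed point there is $R(\eta)$. The case $\eta=1$ corresponds to the slow phase in Powell's example [Pow86].

This explains the threshold. If the search returns $\tau_j$ when $\rho_t=R(\tau_j)$, then the rejection reproduces itself for as long as $E_t$ stays small. For example, $R(128)\approx139.8$. At this value of $\rho_t$, log-bisection with $\beta=0.9$ finds $1$, $2$ and $8$ too short, and returns $128$.

**Theorem 3.2.** *Suppose Assumption 2.2 holds. There are $c>0$ and $\kappa_0$ such that, for all $d\ge2$ and $\kappa\ge\kappa_0$, there is a nonempty open set of pairs $(x_0,B_0)$ with $I\prec B_0\prec\kappa I$ on which BFGS applied to $f(x)=\frac12\|x\|^2$ satisfies:*

*(a) $N\ge d-1$;*

*(b) $N\ge c\,d\log\kappa$, if $\beta<\beta_*$.*

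The construction adds one coordinate at a time. Each new coordinate starts with a tiny gradient component, so it becomes relevant only after the earlier coordinates have been learned. We tune this component so that the run lands next to the fixed point.

Affine invariance transfers the theorem to scalar initial matrices, by taking $A=aH_0$ below.

**Corollary 3.3.** *Use log-bisection with any admissible $\alpha,\beta$, and let $B_0=aI$ with $a>0$. For all $d\ge2$ and $\kappa\ge\kappa_0$, there are an initial point and a quadratic with Hessian $(a/\kappa)I\prec A\prec aI$ such that $N\ge c\,d\log\kappa$.*

Quadratics satisfy the assumption of [JM25] for every $M>0$. Hence no bound on $N$ in terms of $d$, $M$ and $C_0$ alone holds for the algorithm analyzed there.

The initial gap is a second source of rejections. The next example is self-concordant in the standard sense.

**Proposition 3.4.** *There are univariate functions satisfying Assumption 2.1, and initial points with arbitrarily large $\Delta$, such that $N\ge c\Delta$ for every $B_0>0$ and all step sizes satisfying (3) and (4).*

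## 4 Global Upper Bounds

A bound that does not involve $B_0$ calls for a bounded potential. We use the harmonic mean of the weighted approximation and the identity:
$$S_t=2(I+\hat H_t)^{-1},\qquad 0\prec S_t\prec2I,\qquad\chi_t=\frac{u_t^\top S_t(S_t-I)^2u_t}{u_t^\top S_tu_t}.$$
If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $J^{-1}B$, put
$$\Phi(B,J)=\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2\le d,\qquad\Gamma(B,J)=\sum_i\log_+\lambda_i.$$
Then $\Phi(B_t,J_t)=\|S_t-I\|_F^2$. We write $\Gamma_0=\Gamma(B_0,\nabla^2f(x_0))$.

**Lemma 4.1.** *For every $t$,*
$$\Phi(B_{t+1},J_t)\le\Phi(B_t,J_t)-\chi_t,\qquad\Gamma(B_{t+1},J_t)\le\Gamma(B_t,J_t)-\log_+\rho_t.$$

The first inequality applies a Frobenius norm identity of Griewank and Toint [GT82] to $S_t$, which itself obeys the BFGS update. The second uses the eigenvalue monotonicity observed by Fletcher [Fle70].

A single small value of $\chi_t$ does not make $E_t$ small, because $S_t$ gives little weight to very large eigenvalues of $\hat H_t$. Three consecutive small values do.

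**Lemma 4.2.** *For every $\delta>0$ there is $\epsilon>0$, depending only on $\delta$, such that the following holds under Assumption 2.1. If $\chi_j\le\epsilon$ and $M\|s_j\|_{x_j}\le\epsilon$ for $j=t,t+1,t+2$, then $E_t\le\delta$.*

These two lemmas let us use the scalar map (10) in any dimension and for any $B_0$.

**Theorem 4.3.** *Suppose Assumption 2.1 holds. Let $x_0$ be any point of the domain and let $B_0\succ0$.*

*(a) For every Wolfe search that tries the unit step first,*
$$N\le C\,(d+d^2\Delta+\Gamma_0).$$

*(b) If Assumption 2.2 holds and $\beta>\beta_*$, then*
$$N\le C\,(d+d^2\Delta).$$

Part (b) counts rejections. It does not bound the time of the last one. A poor $B_0$ can still cause long slow phases, but nearly all of their steps have unit size.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3(b), apply BFGS to $f(A\,\cdot)$ from $A^{-1}x_0$ with $B_0=aI$. Then $N\le C(d+d^2\Delta)$, uniformly over all $a>0$ and all nonsingular $A$.*

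This follows because $M$ and $C_0$ are affine invariant.

## 5 Complexity Analysis

**Worst case on quadratics.** Let $\mathcal N(d,\kappa)$ be the supremum of $N$ over all quadratics on $\mathbb R^d$ with Hessian $A\succ0$, all $x_0$, and all $0\prec B_0\preceq\kappa A$. Here $\Delta=0$ and $\Gamma_0\le d\log\kappa$. Under Assumption 2.2, Theorems 3.2 and 4.3 give, for $d\ge2$ and $\kappa\ge\kappa_0$,
$$\mathcal N(d,\kappa)=\begin{cases}\Theta(d\log\kappa),&\beta<\beta_*,\\ \Theta(d),&\beta>\beta_*.\end{cases}$$

**Worst case in fixed dimension.** Proposition 3.4 extends to $\mathbb R^d$ by adding quadratic coordinates that start at their minimum and taking $B_0$ diagonal. So for fixed $d$ and $\beta>\beta_*$, the linear dependence on $\Delta$ in Theorem 4.3(b) is optimal.

**Thresholds of specific searches.** The ratio $\tau/R(\tau)=1-R(\tau)^{-1/2}$ is increasing. For $\tau_j=\gamma^j$, the infimum in (6) is therefore attained at $j=1$, and $\beta_*=1-1/R(\gamma)$. If $\tau_j/\tau_{j-1}$ is unbounded, then $\beta_*=1$.

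| Expansion rule | $\beta_*$ | $\mathcal N(d,\kappa)$ at $\beta=0.9$ |
|---|---|---|
| factor 2 | $3/4$ | $\Theta(d)$ |
| factor 6 | $8/9$ | $\Theta(d)$ |
| factor 10 | $\approx0.927$ | $\Theta(d\log\kappa)$ |
| log-bisection | $1$ | $\Theta(d\log\kappa)$ |

At $\beta=0.9$, the critical expansion factor is $10-\sqrt{10}\approx6.84$. The table counts the iterations that need more than one trial. It does not compare the number of trials within such an iteration.

## 6 Conclusions

For the searches in Assumption 2.2, the number of rejected unit steps has a bound independent of $B_0$ when $\beta>\beta_*$, and has none when $\beta<\beta_*$ and $d\geq 2$. On quadratics, we found the exact order in both cases. We have not settled the case $\beta=\beta_*$, or the joint dependence on $d$ and $\Delta$ above the threshold, which lies between $d+\Delta$ and $d+d^2\Delta$. Theorem 3.2 is a worst-case statement, and its open sets may be small. The threshold results do not cover searches that interpolate function values.

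# Appendix

## A Notations

For a triple $(H,J,s)$ with $H,J\succ0$ and $s\ne0$, let $\Sigma=2(H+J^{-1})^{-1}$ and define
$$\rho=\frac{s^\top H^{-1}s}{s^\top Js},\qquad p=\frac{s^\top\Sigma s}{s^\top Js},\qquad q=\frac{s^\top\Sigma J^{-1}\Sigma s}{s^\top\Sigma s}.$$
We write $\rho_t,p_t,q_t$ for the values at $(H_t,J_t,s_t)$, and $\rho_t^+,p_t^+,q_t^+$ for the values at $(H_{t+1},J_t,s_{t+1})$. This agrees with the earlier definitions of $\rho_t$ and $\rho_t^+$. The numbers $p_t=u_t^\top S_tu_t$ and $q_t=u_t^\top S_t^2u_t/p_t$ lie in $(0,2)$, and Cauchy–Schwarz gives
$$(1-q_t)^2\le\chi_t.\tag{11}$$

Put $z_*=(\sqrt5-1)/2$. It satisfies $z_*=1/(1+z_*)=1-1/R(1)=R(1)^{-1/2}$.

Fix a horizon $T$ such that iterations $0,\dots,T-1$ are performed, and a small $\epsilon>0$. Iteration $t$ is *quiet* if $t+2<T$ and
$$\chi_j\le\epsilon,\qquad M\|s_j\|_{x_j}\le\epsilon\qquad(j=t,t+1,t+2).$$
We write $o(1)$ for a quantity that tends to zero with $\epsilon$, uniformly in $f$, $d$, $x_0$, $B_0$, $t$ and $T$. In the end, $\epsilon$ is fixed as a small constant depending only on the search.

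Lemmas 3.1, 4.1 and 4.2 and the estimate (18) are proved in Appendix C without using Appendix B.

## B Lemmas

Lemmas B.1–B.4 use Assumption 2.1.

**Lemma B.1.** *There are numbers $\ell_t\ge0$ such that every Hessian on $[x_t,x_{t+1}]$ is $2\ell_t$-close to $\nabla^2f(x_t)$, and*
$$\sum_t\min\{\ell_t,\ell_t^2\}\le4e^2\Delta/\alpha.$$
*If $M\|s_t\|_{x_t}<1$, then $\ell_t=M\|s_t\|_{x_t}$. Otherwise $\ell_t\ge1$.*

*Proof.* By (3),
$$D:=\int_0^1(1-a)\,s_t^\top\nabla^2f(x_t+as_t)s_t\,da=f(x_{t+1})-f(x_t)-g_t^\top s_t\le\frac{f(x_t)-f(x_{t+1})}\alpha.$$
If $\ell_t=M\|s_t\|_{x_t}<1$, Assumption 2.1 gives the closeness and $M^2D\ge e^{-2}\ell_t^2/2$.

Otherwise, starting at $x_t$, cut off successive pieces of the segment, each of length $1/M$ in the local norm at its starting point. On a piece $[a',a'']$ we have $1-a\ge a''-a$, so each full piece contributes at least $e^{-2}/2$ to $M^2D$. The number $n\ge1$ of full pieces is therefore at most $2e^2M^2D$. Take $\ell_t=n+1\le2n$, and apply Assumption 2.1 to each piece and to the remainder. Summing over $t$ finishes the proof. ∎

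**Lemma B.2.** *Let $t$ be quiet, with $\epsilon$ sufficiently small.*

*(a) We have $\rho_t\ge1-o(1)$, and every trial $\tau\le\max\{1,\rho_t\}$ passes (3).*

*(b) If a trial $\tau$ passes (3) and fails (4), then $\rho_t\ge(1-o(1))\,\tau/(1-\beta)$. In particular, $z_t\ge\beta-o(1)$ if $t$ is a rejection.*

*(c) If $r_t$ is at least a fixed positive constant, then $\rho_{t+1}=F_{\eta_t}(\rho_t)+o(1)\le C$. In particular, if $\eta_t=1$ and $z_t\ge1/5$, then*
$$z_{t+1}=\frac1{1+z_t}+o(1).\tag{12}$$

*Proof.* Lemma 4.2 gives $E_t=o(1)$, so $\rho_t\ge1/\mu_t\ge1-o(1)$.

Let $\phi(\tau)=f(x_t+\tau d_t)$. By (4), $\eta_t\ge(1-\beta)\rho_t$. Hence $M\|\tau d_t\|_{x_t}=O(\epsilon)$ for all $\tau\le\max\{1,\rho_t,\eta_t\}$. On this range,
$$\phi''=(1+o(1))\,d_t^\top J_td_t=(1+o(1))\,|\phi'(0)|/\rho_t.$$
Integrating gives
$$\frac{\phi(\tau)-\phi(0)}{\tau\phi'(0)}=1-(1+o(1))\frac{\tau}{2\rho_t},\qquad\frac{\phi'(\tau)}{\phi'(0)}=1-(1+o(1))\frac\tau{\rho_t}.$$
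The first formula and $\alpha<1/2$ prove (a). By convexity, a trial that fails (4) is smaller than $\eta_t$, so the second formula proves (b). Part (c) follows from (9), (18) and $E_t=o(1)$. For (12), note that $F_1(\rho_t)=1+1/z_t$. ∎

**Lemma B.3.** *If $\mathcal I$ is an interval of quiet iterations with unit steps, then $\sum_{t\in\mathcal I}\ell_t\le C\max_{t\in\mathcal I}\ell_t$.*

*Proof.* For $t,t+1\in\mathcal I$, equation (8) with $r_t=z_t$ gives
$$\ell_{t+1}=(1+o(1))\frac{\sqrt{z_t^2+\|v_t\|^2}}{1-z_t}\,\ell_t.$$
We have $z_t\ge-o(1)$ and $\|v_t\|=o(1)$. Thus $\ell_{t+1}\le\ell_t/2$ as long as $z_t<1/5$.

Once $z_t\ge1/5$, equation (12) puts the next value of $z$ in $[0.49,0.84]$, and all later values within $\mathcal I$ in $[0.54,0.68]$. On the last range, $\ell_{t+1}\ge1.1\,\ell_t$. The sum therefore consists of a geometrically decreasing part, at most two further terms, and a geometrically increasing part. ∎

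**Lemma B.4.** *Suppose Assumption 2.2 holds and $\beta>\beta_*$. Then every interval of quiet iterations contains at most $C$ rejections.*

*Proof.* Let $\theta=(1-\beta_*)/(1-\beta)>1$. Note that $\beta>\beta_*\ge1-1/R(\tau_1)>z_*$.

Let $t$ be a quiet rejection. The unit trial passes (3), so the expansion reaches a last trial $\tau_j$ with $j\ge1$. Lemma B.2(b) and (6) give
$$\rho_t\ge(1-o(1))\frac{\tau_{j-1}}{1-\beta}\ge\sqrt\theta\,R(\tau_j)>\sqrt\theta\,\tau_j.$$
By Lemma B.2(a), $\tau_j$ passes (3). Since the expansion stopped there, $\eta_t=\tau_j$. Thus $1-\theta^{-1/2}\le r_t\le\beta$, and Lemma B.2(c) applies.

Monotonicity of $F_{\tau_j}$ gives $F_{\tau_j}(\rho_t)\le R(\tau_j)\le\rho_t/\sqrt\theta$. Hence
$$\rho_{t+1}\le\min\{C,\ \theta^{-1/4}\rho_t\}.$$
Every quiet rejection has $\rho_t>1$, so at most $C$ of them can be consecutive. Also $F_{\tau_j}(\rho_t)=1+z_t/r_t^2\ge1+1/\beta-o(1)$, which gives
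$$z_{t+1}\ge\frac1{1+\beta}-o(1).\tag{13}$$

Call iteration $t$ *locked* if $\eta_t=1$ and $|z_t-z_*|\le\beta-z_*$. For $z\ge0$,
$$\Big|\frac1{1+z}-z_*\Big|\le z_*|z-z_*|.\tag{14}$$
A unit step has $z\le\beta$. So by (13), and (14) at $z=\beta$, a unit step that follows a quiet rejection is locked.

If $t$ is quiet and locked, then $z_t>2z_*-1>1/5$. Equations (12) and (14) give $|z_{t+1}-z_*|\le\frac23(\beta-z_*)$. If $t+1$ is quiet, Lemma B.2(b) shows that it is not a rejection, so it is locked too. Thus the rejections in a quiet interval are consecutive, and there are at most $C$ of them. ∎

The remaining lemmas concern $f(x)=\frac12\|x\|^2$ on $\mathbb R^n$, with $n\ge2$ and $0\prec H_0\preceq I$. Here $J_t=I$. By (8), the matrices $K_t=I-H_t$ satisfy $K_{t+1}=P_tK_tP_t$. Hence $0\preceq K_t\prec I$, and by interlacing their ordered eigenvalues are nonincreasing in $t$. Moreover,
$$E_t^2\le1-\mu_t\le z_t,\qquad u_{t+1}=\frac{r_tu_t-v_t}{\sqrt{r_t^2+\|v_t\|^2}},\qquad E_{t+1}\le\frac{E_t}{|r_t|}.\tag{15}$$
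The last inequality uses $K_{t+1}u_t=0$. We call $(H,g)$ *cyclic* if no eigenvector of $H$ is orthogonal to $g$.

**Lemma B.5.** *If $(H_t,g_t)$ is cyclic, then $\rho_t>1$. If also $r_t\ne0$, then $(H_{t+1},g_{t+1})$ is cyclic.*

*Proof.* We have $\rho_t=g_t^\top H_tg_t/g_t^\top H_t^2g_t\ge1$. Equality forces $H_tg_t=g_t$, which is impossible for a cyclic pair when $n\ge2$.

Suppose $H_{t+1}w=\lambda w$ and $w\perp g_{t+1}$. Then $w\perp d_{t+1}$, so $r_tw^\top u_t=w^\top v_t$. If $\lambda\ne1$, then $w\perp u_t$. If $\lambda=1$, then $(P_tw)^\top K_tP_tw=0$, so $H_tP_tw=P_tw$ and $w\perp v_t$.

In both cases, $w$ is orthogonal to both $u_t$ and $v_t$. Therefore $H_tw=\lambda w$ and $w\perp g_{t+1}-s_t=g_t$. This forces $w=0$. ∎

**Lemma B.6.** *Let $\lambda>0$, and let $\Pi_t$ be the spectral projector of $K_t$ for $[\lambda,\infty)$. Suppose that $g_{t+1}\ne0$, that $K_{t+1}$ has no eigenvalue in $(\lambda/4,\lambda)$, and that $E_t,|r_t|\le\lambda/8$. Then $\|\Pi_{t+1}u_{t+1}\|\ge2\|\Pi_tu_t\|$.*

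*Proof.* We use the argument behind the Davis–Kahan theorem. Let $Q=I-\Pi_{t+1}$. Then $Qu_t=u_t$ and $\Pi_{t+1}=\Pi_{t+1}P_t$, so
$$\Pi_{t+1}K_tQ=-\Pi_{t+1}v_tu_t^\top.$$
Since $\|K_t-K_{t+1}\|\le2E_t$, we also have $\|QK_tQ\|\le\lambda/2$. Hence
$$\lambda\|\Pi_tQ\|\le\|\Pi_tK_tQ\|\le\tfrac\lambda2\|\Pi_tQ\|+\|\Pi_{t+1}v_t\|.$$
It follows that $\|\Pi_{t+1}v_t\|\ge\frac\lambda2\|\Pi_tu_t\|$. The denominator of $u_{t+1}$ in (15) is at most $\lambda/4$, which gives the claim. ∎

**Lemma B.7.** *Suppose Assumption 2.2 holds. For almost every $(H_0,g_0)$ with $0\prec H_0\prec I$, the run is infinite and $H_t\to I$. Moreover, for each $t$, the pair $(H_t,g_t)$ is cyclic, $r_t\ne0$, and the returned step size is constant for $\rho$ near $\rho_t$.*

*Proof.* By (7), the returned step size is a function of $\rho_t$. Only countably many trials $\tau$ are possible. Let $Z$ consist of the corresponding numbers $\tau$, $\tau/(1-\beta)$ and $\tau/(2-2\alpha)$, with the number $1$ removed. At any $\rho>1$ outside $Z$, the returned step size is locally constant and differs from $\rho$.

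Fix possible step sizes $\eta_0,\dots,\eta_{t-1}$, and run the recursion with these values. It is rational in $(H_0,g_0)$. So the set on which $g_0,\dots,g_t$ are all nonzero is either empty or of full measure. On this set $\rho_t$ is rational, and it tends to $1$ as $H_0\to I$. It therefore takes each value in $Z$ only on a null set.

Taking a countable union, almost every initial pair is cyclic and never produces $\rho_t\in Z$. For such a pair, Lemma B.5 gives every claim except $H_t\to I$.

By Lemma 4.1, $\sum_t\log\rho_t<\infty$. Thus $z_t\to0$, eventually $\eta_t=1$, and $r_t,E_t\to0$. Suppose some ordered eigenvalue of $K_t$ has a positive limit, and let $\lambda$ be the smallest such limit. Lemma B.6 applies for all large $t$, and $\Pi_tu_t\ne0$ by cyclicity. Then $\|\Pi_tu_t\|\to\infty$, which is impossible. ∎

## C Proofs of Lemmas, Propositions and Theorems

### C.1 Proof of Lemma 3.1

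Use coordinates in which $J_t=I$, and drop the index $t$. Then $y=s$, and (2) becomes $H_+=PHP+uu^\top$.

Let $\pi=-u^\top g=\|s\|/(1-r)$. We have
$$Hg=-(\pi/\rho)u,\qquad Pg_+=g+\pi u,\qquad u^\top g_+=-r\pi.$$
Therefore
$$d_+=-PH(g+\pi u)+r\pi u=\pi(ru-v).$$
Next, $g_+^\top v=(g+\pi u)^\top Hu=\pi(\mu-1/\rho)$. Hence
$$d_+^\top B_+d_+=-g_+^\top d_+=\pi^2(r^2+\mu-1/\rho).$$
Dividing by $\|d_+\|^2=\pi^2(r^2+\|v\|^2)$ gives (9). ∎

### C.2 Proof of Theorem 3.2

**Step 1: the target value.** Suppose first that $\beta<\beta_*$. By (6), some $j\ge1$ satisfies $\tau_{j-1}<(1-\beta)R(\tau_j)$. If $(1-\beta)R(\tau_j)\ge\tau_j$, then $j+1$ satisfies the same inequality. Since $R(\tau)/\tau\to1$, we reach an index $j$ with
$$\tau_{j-1}<(1-\beta)\rho_*<\tau_j<\rho_*,\qquad\rho_*:=R(\tau_j).$$
By (7), the search returns $\tau_j$ for all $\rho$ near $\rho_*$.

Put $\delta_t=|\rho_t-\rho_*|+E_t$. When $\delta_t$ is below a small constant, $r_t$ is close to $\rho_*^{-1/2}$. Then (9), (15) and $F_{\tau_j}(\rho_*)=\rho_*$ give $\delta_{t+1}\le C\delta_t$. Consequently, for large $\kappa$,
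$$\delta_t=O(\kappa^{-1/2})\quad\Longrightarrow\quad t,\dots,t+m-1\text{ are rejections},\tag{16}$$
where $m=\lceil c\log\kappa\rceil$. These rejections persist under small changes of $(H_t,g_t)$.

Define $\zeta=1/(\rho_*-1)$. Since $\rho_*-1>\rho_*-\tau_j=\sqrt{\rho_*}$, we have $\zeta<\rho_*^{-1/2}=1-\tau_j/\rho_*$. Together with $\rho_*>R(1)$, this gives
$$0<\zeta<\min\{\beta,z_*\}.\tag{17}$$

If $\beta\ge\beta_*$, choose instead any $\rho_*>1/(1-\beta)$ so large that $\zeta=1/(\rho_*-1)$ satisfies (17). Then (16) holds with $m=1$.

We prove the following by induction on $n\ge2$. There is a nonempty open set of pairs $(H_0,g_0)$ in dimension $n$, with $\kappa^{-1}I\prec H_0\prec I$, that have at least $(n-1)m$ rejections. Since $g_0=x_0$, this proves the theorem. No constant below depends on $n$.

**Step 2: dimension two.** Take $h\in(1/\kappa,2/\kappa)$ and $H_0=\operatorname{diag}(1-h,h)$. Choose a unit vector $u_0$ with $u_0^\top H_0^{-1}u_0=\rho_*$, and set $g_0=-H_0^{-1}u_0$. The second coordinate of $u_0$ has modulus at most $\sqrt{\rho_*h}$. Thus $E_0\le\sqrt{\rho_*h}+h$, and (16) applies at $t=0$.

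**Step 3: adding a coordinate.** From the open set in dimension $n$, take a pair for which Lemma B.7 holds. Choose $h\in(1/\kappa,2/\kappa)$ outside the spectrum of $H_0$. Choose a time $t_0$, after the first $(n-1)m$ rejections, with $\|K_{t_0}\|<h$. In dimension $n+1$, consider the initial data
$$H_0\oplus h,\qquad(g_0,\sigma),\qquad0\le\sigma\le\sigma_0.$$
At $\sigma=0$, this reproduces the old run. For small $\sigma_0$, the following hold on the whole interval:

- The first $t_0$ step sizes equal those of the old run, are locally constant in the initial data, and have $r_t\ne0$.
- The state at time $t_0$ is continuous in $\sigma$.
- The matrix $H_{t_0}$ has one eigenvalue at most $2h$, and its other eigenvalues exceed $1-h$.

From time $t_0$ on, force unit steps. We check in Step 5 that the search agrees. For $\sigma>0$, the initial pair is cyclic, so Lemma B.5 shows that the forced run is infinite and stays cyclic. For $\sigma=0$, we have $z_t\le h<\zeta$, so the forced run is the old infinite run. Thus each $z_t$ is continuous on $[0,\sigma_0]$.

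**Step 4: growth of the new component.** Fix $\sigma>0$. Let $h_t$ be the smallest eigenvalue of $H_t$, let $w_t$ be a corresponding unit eigenvector, and put $\xi_t=|w_t^\top u_t|>0$. The other eigenvalues stay above $1-h$. We have
$$h_{t+1}\le w_t^\top H_{t+1}w_t=h_t+(1+\mu_t-2h_t)\xi_t^2\le h_t+2\xi_t^2,\qquad\rho_t\ge1+\Big(\frac1{h_t}-1\Big)\xi_t^2.$$

Let $\zeta_0=\min\{\zeta,1/256\}$, and let $t_1\le\infty$ be the first time $t\ge t_0$ with $z_t\ge\zeta_0$. We claim that
$$h_{t+1}\le3h\quad\text{and}\quad\xi_{t+1}\ge2\xi_t\qquad(t_0\le t<t_1).$$
Assume the claim for earlier indices. Since $\rho_t-1\le1/255$ and $h_t\le3h\le1/2$, we get $\xi_t^2\le h_t/100$. Summing a geometric series gives
$$h_{t+1}\le2h+\tfrac83\xi_t^2\le3h.$$
By (15), $E_t,r_t\le1/16$. Lemma B.6 with $\lambda=1/2$ now gives $\xi_{t+1}\ge2\xi_t$, proving the claim.

Since $\xi_t\le1$, the time $t_1$ is finite, and $h_{t_1}\le3h$. If $z_{t_1}\le\zeta$, then
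$$E_{t_1}\le\xi_{t_1}+h\le\sqrt{3h\rho_{t_1}}+h=O(\sqrt h).$$
In that case, (9) and (17) give, for large $\kappa$,
$$z_{t_1+1}=\frac1{1+z_{t_1}}+O(\sqrt h)>\zeta.$$

**Step 5: tuning.** By Step 4 at $\sigma=\sigma_0$, there is a time $t_2$ such that $\max_{t_0\le t\le t_2}z_t>\zeta$. At $\sigma=0$, this maximum is below $\zeta$. By continuity, it equals $\zeta$ at some $\sigma>0$.

For this $\sigma$, we have $t_1\le t_2$ and $z_{t_1}\le\zeta$. Step 4 gives $z_{t_1+1}>\zeta$, so $t_1=t_2$ and $z_{t_2}=\zeta$. All iterations from $t_0$ to $t_2$ have $0<z_t\le\zeta<\beta$. By (7), their unit trials pass both tests strictly. Thus the forced steps are the ones that the search returns.

Finally, (9) and (15) give
$$\rho_{t_2+1}=1+1/\zeta+O(\sqrt h)=\rho_*+O(\sqrt h),\qquad E_{t_2+1}=O(\sqrt h).$$
By (16), $m$ further rejections follow. All earlier step sizes are locally constant in the initial data. Hence at least $nm$ rejections occur on a neighborhood of these data in dimension $n+1$. ∎

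### C.3 Proof of Proposition 3.4

Let $Q=8/(1-\beta)^2$. Choose a smooth function $b:(0,\infty)\to(0,\infty)$ with
$$b'<0,\qquad b(Qx)=b(x)/Q,\qquad b(1)=1,\qquad b(Q/2)\ge(1+\beta)/2.$$
To obtain one, define it on $[1,Q]$ so that it equals $1/x$ near both endpoints, and extend by scaling. For a large integer $n$, set
$$f(x)=Q^{-n}x-\int_1^xb(a)\,da,\qquad x_0=1.$$

The functions $xb(x)$ and $|f'''|/(f'')^{3/2}$ are invariant under $x\mapsto Qx$. Thus $c/x\le b(x)\le C/x$, and $f$ is closed and self-concordant with $M$ independent of $n$. Its minimizer is $Q^n$, and $\Delta=\Theta(n)$.

While $x_t\le Q^{n-1}$, the iterates increase and $|f'(x_t)|\ge c/x_t$. By (4), they eventually leave this range. We consider only steps that start within it. Condition (3) gives
$$c\,(x_{t+1}/x_t-1)\le C\log(x_{t+1}/x_t),$$
so $x_{t+1}/x_t\le C$. A unit step with $t\ge1$ has $s_t=s_{t-1}r_{t-1}/(1-r_{t-1})$, and therefore $x_{t+1}/x_t\le1/(1-\beta)$.

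For $0\le j\le n-2$, we have $\beta Q^{-j}<|f'|\le Q^{-j}$ on $I_j=[Q^j,Q^{j+1}/2]$. By (4), two consecutive iterates cannot both lie in $I_j$. So at most two steps cover $I_j$, and one of them has
$$x_{t+1}/x_t\ge\sqrt{Q/2}=2/(1-\beta).$$
That step is a rejection unless $t=0$. Each step meets at most $C$ of the intervals $I_j$, so $N\ge cn$ for large $n$. ∎

### C.4 Proof of Lemma 4.1

Take $J_t=I$ and drop the index $t$. Let $S_+=2(I+H_+)^{-1}$. By (8), $S_+^{-1}=PS^{-1}P+uu^\top$. Equivalently,
$$S_+=\bar S+uu^\top,\qquad\bar S:=S-\frac{Suu^\top S}{p},\qquad\bar Su=0.$$
Expand the Frobenius norm and use $u^\top S^3u/p=\chi+2q-1$. This gives
$$\|S_+-I\|_F^2-\|S-I\|_F^2=-\frac{2u^\top S^3u}p+q^2+2q-1=-2\chi+(1-q)^2.$$
By (11), the right side is at most $-\chi$.

The eigenvalues of $H_+$ are $1$ and those of the compression of $H$ to $u^\perp$. By interlacing, neither $\sum_i\log_+\lambda_i(H)$ nor $\Gamma=\sum_i\log_+(1/\lambda_i(H))$ increases. Their difference is $\log\det H$, and Cramer's rule gives $\det H_+=\rho\det H$. Hence $\Gamma$ decreases by at least $\log_+\rho$. ∎

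### C.5 Proof of Lemma 4.2

Let $j\in\{t,t+1\}$ and $\epsilon\le1/10$. All constants in this proof are absolute.

**Step 1: changing the weight.** By Assumption 2.1, $J_j$ and $J_{j+1}$ are $6\epsilon$-close. Take coordinates with $J_j=I$. The matrices
$$\Sigma=2(H_{j+1}+I)^{-1},\qquad\Sigma'=2(H_{j+1}+J_{j+1}^{-1})^{-1}$$
are then $6\epsilon$-close too. So $\Sigma'=\Sigma^{1/2}(I+W)\Sigma^{1/2}$ with $\|W\|=O(\epsilon)$. Since $\|\Sigma\|\le2$, every vector $s$ satisfies $\|\Sigma's-\Sigma s\|\le O(\epsilon)\sqrt{s^\top\Sigma s}$. The definitions in Appendix A now give
$$\rho_{j+1}=(1+O(\epsilon))\rho_j^+,\qquad p_{j+1}=(1+O(\epsilon))p_j^+,\qquad q_{j+1}=q_j^++O(\epsilon).\tag{18}$$
With (11), this shows that $q_j=1+o(1)$ and $q_j^+=1+o(1)$.

We also have $|r_j|\le2$. Indeed, $f(x_{j+1})\le f(x_j)$ implies $\frac12e^{-2\epsilon}\|s_j\|_{x_j}^2\le-g_j^\top s_j$. Therefore
$$0<1-r_j=\frac{s_j^\top y_j}{-g_j^\top s_j}\le2e^{4\epsilon}\le3.$$

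**Step 2: exact formulas.** Drop the index $j$. Since $v=2PS^{-1}u$ and $\bar Su=0$, we have $S_+v=2(u-Su/p)$, which is orthogonal to $u$. Hence
$$\|S_+v\|^2=4\Big(\frac qp-1\Big),\qquad b:=v^\top S_+v=4\Big(u^\top S^{-1}u-\frac1p\Big)=2(1+\mu)-\frac4p.\tag{19}$$
The next direction is parallel to $ru-v$, and $S_+u=u$. Thus
$$p^+=\frac{r^2+b}{r^2+\|v\|^2},\qquad q^+=\frac{r^2+4(q/p-1)}{r^2+b}.\tag{20}$$

**Step 3: conclusion.** Since $q^+=1+o(1)$ and $p,q,|r|\le2$, the second formula in (20) gives $pb=O(1)$. By (19), $p\,u^\top S^{-1}u=O(1)$. Cauchy–Schwarz and $(S-I)^2\preceq I$ yield
$$\|(S-I)u\|^4\le\big(u^\top S(S-I)^2u\big)\big(u^\top S^{-1}u\big)=\chi\,p\,u^\top S^{-1}u=O(\epsilon).$$
Hence $p=1+o(1)$. Using (20) again gives $b=o(1)$, and then (19) gives $\mu=1+o(1)$.

These conclusions hold for both $j=t$ and $j=t+1$. In particular, $p_{t+1}=1+o(1)$, so $p_t^+=1+o(1)$ by (18). The first formula in (20), at $j=t$, now gives $\|v_t\|=o(1)$. Therefore $E_t=o(1)$. ∎

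### C.6 Proof of Theorem 4.3

Fix $\epsilon$ small enough for Lemmas B.2 and B.3 and, in part (b), for Lemma B.4. Among the iterations $t<T$, let $N_T$ count the rejections and let $U$ count those that are not quiet. Put
$$L=\sum_{t<T}\ell_t,\qquad m=1+U+N_T.$$

**Step 1: the potentials.** Replacing $J$ by a $\delta$-close matrix changes each ordered $\log\lambda_i(J^{-1}B)$ by at most $\delta$. The summands of $\Phi$ and $\Gamma$ are $1$-Lipschitz in $\log\lambda_i$, so each potential changes by at most $d\delta$.

By Lemma B.1, $J_t$ is $2\ell_t$-close to $\nabla^2f(x_t)$ and $4\ell_t$-close to $\nabla^2f(x_{t+1})$. Summing Lemma 4.1 therefore gives
$$\sum_{t<T}\chi_t\le d+6dL,\qquad\sum_{t<T}\log_+\rho_t\le\Gamma_0+6dL.\tag{21}$$
Each index with $\chi_j>\epsilon$ or $\ell_j>\epsilon$ prevents at most three iterations from being quiet. Hence
$$U\le2+\frac3\epsilon\Big(\sum_{t<T}\chi_t+L\Big)\le Cd(1+L).\tag{22}$$

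**Step 2: the path length.** By Lemma B.1, the steps with $\ell_t\ge1$ contribute at most $C\Delta$ to $L$. The remaining steps satisfy $\sum\ell_t^2\le C\Delta$.

Remove all rejections and all iterations that are not quiet. At most $m$ intervals of quiet unit steps remain. By Lemma B.3, each contributes at most $C$ times its largest term. Apply Cauchy–Schwarz to these largest terms and to the removed terms with $\ell_t<1$. There are at most $2m$ of them, so
$$L\le C\Delta+C\sqrt{m\Delta}.\tag{23}$$

**Step 3: part (b).** There are at most $U+1$ maximal intervals of quiet iterations. Lemma B.4 gives $N_T\le U+C(U+1)$. With (22) and (23),
$$m\le C\big(d+d\Delta+d\sqrt{m\Delta}\big)\le\frac m2+C'(d+d^2\Delta).$$
Thus $N_T\le m\le2C'(d+d^2\Delta)$.

**Step 4: part (a).** By Lemma B.2(b), every quiet rejection has $\log\rho_t\ge c$. So (21) gives $N_T\le U+C(\Gamma_0+dL)$. The same calculation yields $N_T\le C(d+d^2\Delta+\Gamma_0)$.

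Both bounds are independent of $T$, so they hold for $N$. ∎

## References

[BN89] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26 (1989), 727–739.

[DJYZ26] L. Ding, Q. Jin, J. Yang, and B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[DM74] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* 28 (1974), 549–560.

[Fle70] R. Fletcher. A new approach to variable metric algorithms. *Comput. J.* 13 (1970), 317–322.

[GT82] A. Griewank and Ph. L. Toint. Local convergence analysis for partitioned quasi-Newton updates. *Numer. Math.* 39 (1982), 429–448.

[JJM24] Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. *NeurIPS* 37, 2024.

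[JM23] Q. Jin and A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Math. Program.* 200 (2023), 425–473.

[JM25] Q. Jin and A. Mokhtari. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361, 2025.

[LLW26] B. Liu, C. Li, and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[LO13] A. S. Lewis and M. L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* 141 (2013), 135–163.

[Nes18] Y. Nesterov. *Lectures on Convex Optimization.* Second edition, Springer, 2018.

[Pow76] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM-AMS Proceedings 9, 1976, 53–72.

[Pow86] M. J. D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? *Math. Program.* 34 (1986), 34–47.

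[RN21] A. Rodomanov and Y. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* 188 (2021), 744–769.

[Rod24] A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.

[XH26] J. Xu and J. Hu. A counterexample to a three-step convergence bound for BFGS with exact line search. arXiv:2611.02719, 2026.
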